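# Two-Sided Finite-Time Bounds on the Prediction Error of TD Learning: The Mixing-Time Term as a Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the error of the predictions that constant step-size TD($\lambda$) with linear function approximation makes at the states it visits. For an arbitrary stationary Markov chain, we obtain finite-time upper and lower bounds with the same leading term. The error is measured in the norm natural to TD($\lambda$) and includes a start-up term. Neither the remainder nor the admissible step-size depends on the mixing time, the number of features or their conditioning. The leading term comes from a linear equation for a weight vector that *depends on the state*, which replaces the usual ordinary differential equation (ODE). There are three consequences: (i) on a reversible chain, the error is the optimal value of a nonparametric regression in which every state has its own weights and their Dirichlet energy is penalized by the inverse step-size; (ii) if the chain is reversible or $\lambda=1$, the fluctuation around the TD fixed point, which existing bounds charge as a cost of order step-size times mixing time, is *subtracted* from the approximation error; and (iii) TD can predict accurately when every fixed weight vector is useless, and TD(0) is minimax optimal on reversible chains whose state-dependent weights have small energy.

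## 1. Introduction

Temporal difference (TD) learning estimates the value function of a policy from a single trajectory of a Markov chain (Sutton, 1988). With linear function approximation, the value of a state $z$ is estimated by $\phi(z)^\top\theta$, and in practice the weights are often updated with a constant step-size $\epsilon$. An agent that learns while it acts uses the weights $\Theta_k$ at the state $Z_k$ it currently occupies. We ask how far this prediction, $\phi(Z_k)^\top\Theta_k$, is from the true value $V(Z_k)$.

The standard answer has two parts. Tsitsiklis and Van Roy (1997) bounded the approximation error of the TD fixed point $\theta^*$. Srikant and Ying (2019) bounded the mean-square distance from $\Theta_k$ to $\theta^*$ by a transient plus $O(\epsilon\tau)$, where $\tau$ is the mixing time and $\epsilon\tau$ must be small relative to the conditioning of the problem. Later work treats unbounded noise (Durmus et al., 2021), bias (Huo et al., 2023), averaging (Mou et al., 2024; Lee and Orabona, 2026), tails (Agrawal et al., 2026) and steady-state limits (Zhang and Xie, 2026). These results compare the iterate with a fixed vector, and they suggest that the two errors add up and that slow mixing is harmful.

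There is evidence to the contrary. Sutton, Koop and Silver (2007) showed by examples that a learner which keeps adapting can beat every converged solution of a stationary problem. The effect is known for exponential smoothing (Cox, 1961) and for adaptive filters (Quirk et al., 2000). Schapire and Warmuth (1996) gave mixing-free bounds for a variant of TD($\lambda$), but against a fixed comparator. Tracking bounds allow a moving comparator, but they postulate a model for its motion (Widrow et al., 1976) or charge for its path length (Zinkevich, 2003). To our knowledge, no earlier result determines the prediction error of TD uniformly in the mixing time.

The first theme of this paper is such a result. For a finite, irreducible, reversible chain in steady state, it reads

$$
\text{prediction error}\;\approx\;\min_{n:\ \text{states}\to\mathbb R^d}\Big\{\|V-\phi^\top n\|_B^2+\frac1{2\epsilon}E|n(Z_1)-n(Z_0)|^2\Big\}.
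$$

Here $\|\cdot\|_B$ is the norm associated with TD($\lambda$), which is the root-mean-square norm when $\lambda=1$. The square roots of the two sides differ by $O(\sqrt\epsilon)$, however large $\epsilon\tau$ is. Thus an algorithm that stores one weight vector performs like a regularized model with a weight vector for each state. For an irreversible chain, the same functional is evaluated at the solution of a linear equation.

The second theme is what this formula says about mixing. For reversible chains, and for all chains when $\lambda=1$, the prediction error is the approximation error *minus* the fluctuation around $\theta^*$. In the example of Appendix F, every fixed weight vector has mean-square error at least $1$. TD(1) has steady-state mean-square error $(1+O(\sqrt\epsilon))/(1+\epsilon\tau)$, uniformly in the relaxation time $\tau$.

Section 2 proves the results for a class of linear stochastic approximation algorithms. Section 3 shows that TD(0) and TD($\lambda$) belong to this class and gives two applications. Section 4 concludes.

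## 2. Linear Stochastic Approximation Along a Markov Trajectory

Let $\{Z_k\}$ be a Markov chain, $\phi$ an $\mathbb R^d$-valued feature map and $V$ a target function. We study recursions

$$
\Theta_{k+1}=\Theta_k+\epsilon\Delta_k,\qquad \Theta_0=0,
$$

whose drift is a linear response to the prediction error. Write

$$
\phi_k=\phi(Z_k),\qquad u_k=\phi_k^\top\Theta_k,\qquad x_k=V(Z_k)-u_k .
$$

Another deterministic starting point $\theta_0$ is handled by the substitutions $\Theta\leftarrow\Theta-\theta_0$ and $V\leftarrow V-\phi^\top\theta_0$.

### 2.1 Notation, Assumptions, and Key Ideas

The Euclidean norm is denoted by $|\cdot|$. Fix a horizon $T\ge1$ and put $q=T/(T+1)$. For scalar or vector random sequences $U$ and $W$, define

$$
\langle U,W\rangle=(1-q)\sum_{k\ge0}q^kE[U_k^\top W_k],\qquad \|U\|^2=\langle U,U\rangle .
$$

This is the expectation at an independent geometric time $K$ with mean $T$. By *steady state* we mean the limit $T\to\infty$, taken as an upper or lower limit where necessary.

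Given a filtration $\{\mathcal F_k\}$, let $(SU)_k=U_{k+1}$, $\nabla U=SU-U$ and $(\Gamma U)_k=E[U_{k+1}\mid\mathcal F_k]$. Shifting the summation index gives

$$
q\langle SU,SW\rangle=\langle U,W\rangle-(1-q)E[U_0^\top W_0].\tag{1}
$$

In particular, $\|\Gamma U\|\le\|SU\|\le q^{-1/2}\|U\|$. Our assumptions involve constants $L\ge1$ and $\nu\ge0$.

- **Assumption 1:** $\{Z_k\}$ is a time-homogeneous Markov chain with respect to $\{\mathcal F_k\}$, started from a stationary distribution $\pi$. Also, $|\phi|\le1$ and $V\in L^2(\pi)$.

- **Assumption 2:** $B=I-\sum_{j\ge1}w_j\Gamma^j$, where $w_j\ge0$,
$$
\mu:=1-\sum_jw_jq^{-j/2}>0,\qquad M:=\sum_jjw_jq^{-j/2}\le L\sqrt\mu .
$$
For an adapted scalar sequence $f$, we write $\|f\|_B^2=\langle f,Bf\rangle$.

- **Assumption 3:** $\Theta$ is adapted and $\|\Theta\|<\infty$. There are adapted sequences $r$ and $\psi$, with $\psi_0=0$, such that
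$$
E[\Delta_k\mid\mathcal F_k]=\phi_k(Bx+r)_k+(\psi-\Gamma\psi)_k,
$$
$$
\|\Delta\|+\|S\psi\|+\frac{\|r\|}{\sqrt{\epsilon\mu}}\le L(\nu+\|x\|_B).
$$

**Remark 1.** The chain need not mix, and the features need not be linearly independent. For TD learning, $B$ maps value errors to Bellman errors, $\nu$ measures the noise, $\psi$ accounts for the eligibility trace, and $r$ is a correction of order $\epsilon$.

A *function* will mean a scalar or vector element $f$ of $L^2(\pi)$, identified with the sequence $f(Z_k)$. On functions, $\|\cdot\|$ is the $L^2(\pi)$ norm and $\Gamma$ is the transition operator. Its adjoint $\Gamma^*$ on $L^2(\pi)$ is the transition operator of the reversed chain.

Since $\|(I-B)f\|\le(1-\mu)\|f\|$, every adapted $f$ satisfies

$$
\mu\|f\|^2\le\|f\|_B^2\le2\|f\|^2,\qquad \|Bf\|^2\le2\|f\|_B^2.\tag{2}
$$

For adapted vector sequences, define

$$
D(U,W)=\frac1\epsilon\langle U,(q^{-1}I-\Gamma)W\rangle,\qquad \|U\|_D^2=D(U,U),\qquad \|U\|_*^2=\|\phi^\top U\|_B^2+\|U\|_D^2 .
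$$

Expanding $\|\nabla U\|^2$ by means of (1) shows that

$$
\|U\|_D^2=\frac{\|\nabla U\|^2}{2\epsilon}+\frac{\|U\|^2+E|U_0|^2}{2\epsilon T}.\tag{3}
$$

Hence $\|\cdot\|_B$, $\|\cdot\|_D$ and $\|\cdot\|_*$ are Hilbert norms, although the underlying bilinear forms need not be symmetric.

The Dirichlet energy of a function $n$ is $\mathcal E(n)=\frac12E|n(Z_1)-n(Z_0)|^2=\langle n,(I-\Gamma)n\rangle$. For a scalar function $f$, we will compare

$$
R(f)=\|f-u\|_B^2+\frac{\|\Theta\|^2}{2\epsilon T}
$$

with the functional

$$
J_f(n)=\|f-\phi^\top n\|_B^2+\|n\|_D^2=\|f-\phi^\top n\|_B^2+\frac{\mathcal E(n)}\epsilon+\frac{\|n\|^2}{\epsilon T}.
$$

Apart from the start-up term $\|\Theta\|^2/(2\epsilon T)$, $R(V)$ is the prediction error, and $R(0)$ is the deviation from the predictions of the initial weights.

Finally, let $m$ be the $\mathbb R^d$-valued function that solves

$$
\big(T^{-1}I+I-\Gamma^*\big)m=\epsilon\,\phi\,B(V-\phi^\top m).
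$$

Equivalently,

$$
D(m,n)=\langle B(V-\phi^\top m),\phi^\top n\rangle\quad\text{for all functions }n.\tag{4}
$$

By (2), (3) and the Lax–Milgram theorem, $m$ exists and is unique. We set $J^*=J_V(m)$.

The following informal calculation, for $B=I$ in steady state, explains these definitions. The ODE method treats $\Theta_k$ and $Z_k$ as nearly independent. We retain their dependence through $\bar m(z)=E[\Theta_k\mid Z_k=z]$. Such conditional means were used for other purposes by Hu and Syed (2019) and Huo et al. (2023). Setting the drift of $n(Z_k)^\top\Theta_k$ to zero gives

$$
\langle\bar m,(I-\Gamma)n\rangle\approx\epsilon\langle V-\phi^\top\bar m,\phi^\top n\rangle,
$$

which is (4). Setting the drift of $|\Theta_k|^2$ to zero gives $E[u_kx_k]\approx0$, as in the energy arguments of adaptive filtering (Hassibi et al., 1996). The second moment of the error is therefore determined by a first moment:

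$$
E[x_k^2]\approx E[V(Z_k)x_k]=\langle V,V-\phi^\top\bar m\rangle\approx\|V-\phi^\top\bar m\|^2+\mathcal E(\bar m)/\epsilon .
$$

The difficulty is to justify this without waiting for the chain to mix. Our approach is to charge the neglected terms to the energy of the test function. Energy carries the weight $1/\epsilon$, so each such term gains a factor $\sqrt\epsilon$, whatever the mixing time.

### 2.2 Two-Sided Finite-Time Bounds on the Prediction Error

We need three lemmas, which are proved in Appendix A. The first is a drift identity for arbitrary adapted test sequences. Throughout, $\eta=L\sqrt{2\epsilon}$ and Assumptions 1–3 are in force.

**Lemma 1.** Every adapted $W$ with $\|W\|<\infty$ satisfies

$$
\big|D(\Theta,W)-\langle Bx,\phi^\top W\rangle\big|\le\eta(\nu+\|x\|_B)\|W\|_* .
$$

Let $\bar m(z)=E[\Theta_K\mid Z_K=z]$, which is the orthogonal projection of $\Theta$ onto the functions. Put $\tilde\Theta=\Theta-\bar m$ and $\tilde u=\phi^\top\tilde\Theta$. The second lemma says that this decomposition is nearly orthogonal for our nonsymmetric forms as well.

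**Lemma 2.** For all vector functions $n$ and scalar functions $f$,

$$
D(\tilde\Theta,n)=0,\qquad\langle Bf,\tilde u\rangle=0,\qquad|\langle f,B\tilde u\rangle|\le\eta\|f\|_B\|\tilde\Theta\|_D .
$$

The third lemma serves only to remove the start-up term in steady state.

**Lemma 3.** Suppose that the chain is finite and irreducible and that the features span $\mathbb R^d$. Then $\|\Theta\|\le C_0(\|u\|+\epsilon\|\Delta\|)$, where $C_0$ depends only on the chain and the features.

We can now state the main result.

**Theorem 1.** If $\eta\le1/10$, then for every scalar function $f$,

$$
\Big|\sqrt{R(f)}-\sqrt{J_f(m)}\Big|\le5\eta\big(\nu+3\sqrt{J^*}\big).
$$

Moreover, $\|\bar m-m\|_*\le2\eta(\nu+3\sqrt{J^*})$.

**Proof.** Define the finite quantities

$$
\rho_0=\eta(\nu+\|x\|_B),\qquad\rho_1=\eta\|\tilde\Theta\|_D,\qquad\rho=\rho_0+\rho_1 .
$$

*The conditional mean.* We have $x=V-\phi^\top\bar m-\tilde u$. Lemmas 1 and 2 therefore give, for every function $n$,

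$$
\big|D(\bar m,n)-\langle B(V-\phi^\top\bar m),\phi^\top n\rangle\big|\le\rho\|n\|_* .
$$

Subtract (4) and take $n=\bar m-m$. The left side becomes $\|n\|_*^2$, so

$$
\|\bar m-m\|_*\le\rho.\tag{5}
$$

*The fluctuation.* By Lemma 2,

$$
D(\Theta,\tilde\Theta)=\|\Theta\|_D^2-\|\bar m\|_D^2,\qquad \langle Bx,\tilde u\rangle=-\|\tilde u\|_B^2 .
$$

Let $F=(\|\tilde u\|_B^2+\|\Theta\|_D^2)^{1/2}$. Lemma 1 with $W=\tilde\Theta$ and the triangle inequality yield

$$
\big|F^2-\|\bar m\|_D^2\big|\le\rho_0\|\tilde\Theta\|_*\le\rho_0(F+\|\bar m\|_D).
$$

Hence

$$
\big|F-\|\bar m\|_D\big|\le\rho_0.\tag{6}
$$

*Combining the two parts.* Put

$$
Q_f=(\|f-u\|_B^2+\|\Theta\|_D^2)^{1/2},\qquad g=f-\phi^\top\bar m,\qquad Y=(\|g\|_B^2+F^2)^{1/2}.
$$

Since $f-u=g-\tilde u$, Lemma 2 gives $|Q_f^2-Y^2|=|\langle g,B\tilde u\rangle|\le\rho_1Y$. Thus $|Q_f-Y|\le\rho_1$. Next, (6) gives $|Y-\sqrt{J_f(\bar m)}|\le\rho_0$, and (5) gives $|\sqrt{J_f(\bar m)}-\sqrt{J_f(m)}|\le\rho$. Adding these bounds,

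$$
\big|Q_f-\sqrt{J_f(m)}\big|\le2\rho.\tag{7}
$$

By (3) and Assumption 3,

$$
0\le Q_f^2-R(f)=\tfrac\epsilon2\|\Delta\|^2\le\rho^2/4.\tag{8}
$$

Therefore $|\sqrt{R(f)}-\sqrt{J_f(m)}|\le5\rho/2$.

*Bounding $\rho$.* Both $\|x\|_B$ and $\|\Theta\|_D$ are at most $Q_V\le\sqrt{J^*}+2\rho$. By (5), $\|\bar m\|_D\le\sqrt{J^*}+\rho$. It follows that $\rho\le\eta(\nu+3\sqrt{J^*}+5\rho)$. Since $5\eta\le1/2$,

$$
\rho\le2\eta(\nu+3\sqrt{J^*}),\tag{9}
$$

which proves both claims. ∎

Theorem 1 reduces the analysis to the deterministic number $J^*$. To describe it, say that an operator $A$ on $L^2(\pi)$ has *sector constant* $s$ if

$$
|\langle f,Ag\rangle-\langle Af,g\rangle|\le2s\langle f,Af\rangle^{1/2}\langle g,Ag\rangle^{1/2}\quad\text{for all }f,g.
$$

For a reversible chain, $I-\Gamma$ and $B$ have sector constant $0$.

**Theorem 2.**

(a) For every chain,
$$
J^*\le\min_{\theta\in\mathbb R^d}\Big\{2\|V-\phi^\top\theta\|^2+\frac{|\theta|^2}{\epsilon T}\Big\}.
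$$

(b) If $I-\Gamma$ and $B$ have sector constant $s$, then
$$
\min_nJ_V(n)\le J^*\le(1+s^2)\min_nJ_V(n),
$$
where the minimum is over all functions. In particular, $J^*=\min_nJ_V(n)$ for a reversible chain.

(c) For every chain and every integer $1\le h\le T$,
$$
\min_nJ_V(n)\le E\Big[\min_{\theta\in\mathbb R^d}\Big\{\frac2h\sum_{k<h}\big(V(Z_k)-\phi_k^\top\theta\big)^2+\frac{9|\theta|^2}{\epsilon h}\Big\}\Big].
$$

The proof is in Appendix B. Part (a) gives an upper bound free of the mixing time on every chain. In part (c), the minimum is inside the expectation. On a reversible chain, the algorithm therefore competes with weights chosen in hindsight for each window separately, without projection or restarts. Appendix F shows that the quadratic dependence on $s$ in (b) is necessary.

**Remark 2.** The start-up term can always be dropped from an upper bound. For integer $T$, ordinary averages satisfy $\frac1{T+1}\sum_{k\le T}E[x_k^2]\le e\|x\|^2$. For lower bounds, suppose that Lemma 3 applies and that the assumptions hold for all large $T$, with fixed $L$ and $\nu$ and with $\mu$ bounded below. Theorems 1 and 2(a) then bound $\|u\|$ and $\|\Delta\|$ uniformly in $T$. The start-up term is thus $O(1/T)$, and in steady state Theorem 1 bounds $\|x\|_B$ itself from both sides.

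These bounds leave open what has become of the $O(\epsilon\tau)$ term of Srikant and Ying (2019). We locate it next.

### 2.3 The Sign of the Mixing-Time Term

Let $b=\phi\,BV$ and $G=J_0(m)$. The condition $E[b(Z_0)]=0$ says that the recursion has been centered at the equilibrium $\theta^*$ of the ODE, so that $V$ now denotes the residual of $\theta^*$. If $B$ is also self-adjoint on $L^2(\pi)$, then

$$
\|V-\phi^\top\theta\|_B^2=\|V\|_B^2+\|\phi^\top\theta\|_B^2\quad\text{for every }\theta\in\mathbb R^d.\tag{10}
$$

So $\|V\|_B^2$ is the error of the best fixed weights, and any fixed deviation adds to it. The deviation produced by the algorithm has the opposite effect.

**Theorem 3.** Suppose that $\eta\le1/10$ and that $B$ is self-adjoint on $L^2(\pi)$, as it is when the chain is reversible or $B=I$. Let $\zeta=2\eta(\nu+3\|V\|_B)$. Then

$$
|R(0)-G|\le9\zeta(\sqrt G+\zeta),\qquad\big|R(V)-(\|V\|_B^2-G)\big|\le9\zeta(\sqrt G+\zeta).
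$$

Suppose further that $E[b(Z_0)]=0$ and that the chain is reversible with finite relaxation time $\tau$, so that $\|n\|^2\le\tau\mathcal E(n)$ for all mean-zero functions $n$. With $\Sigma=\langle b,(I-\Gamma)^{-1}b\rangle$,

$$
\frac{\epsilon\Sigma}{1+2\epsilon\tau+\tau/T}\le G\le\epsilon\Sigma .
$$

The proof is in Appendix C.

**Remark 3.** The number $\Sigma$ is the integrated autocovariance of $b(Z_k)$. It is at most $\tau\|b\|^2$, with equality when $b$ lies in the slowest eigenspace. Hence $G$ is the familiar term of order $\epsilon\tau$, whereas $\zeta^2$ is of order $\epsilon$ with no factor $\tau$. Theorem 3 implies

$$
\|x\|_B^2\le\|V\|_B^2-G/2+50\zeta^2 .
$$

Once $G>100\zeta^2$, the algorithm strictly outperforms every fixed weight vector. By (10), freezing the weights gives up this gain.

## 3. TD Learning

Let $\{Z_k\}$ be the chain induced by a fixed policy, started from $\pi$, and let $|\phi|\le1$. The reward $c_k$ is $\mathcal F_{k+1}$-measurable, with $E[c_k\mid\mathcal F_k]=\bar c(Z_k)$ and $\bar c\in L^2(\pi)$. For a discount factor $\alpha\in[0,1)$, the value function is $V=(I-\alpha\Gamma)^{-1}\bar c$. Assumption 1 therefore holds. The Bellman noise

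$$
\xi_k=c_k+\alpha V(Z_{k+1})-V(Z_k)
$$

satisfies $E[\xi_k\mid\mathcal F_k]=0$, and we assume $E[\xi_k^2]\le\sigma^2$.

For $\lambda\in[0,1]$ and $\varphi_{-1}=0$, TD($\lambda$) is the recursion

$$
\varphi_k=\alpha\lambda\varphi_{k-1}+\phi_k,\qquad\delta_k=c_k+(\alpha\phi_{k+1}-\phi_k)^\top\Theta_k,\qquad\Theta_{k+1}=\Theta_k+\epsilon\varphi_k\delta_k .
$$

Centering at $\theta_0$ adds $(\alpha\phi_{k+1}-\phi_k)^\top\theta_0$ to $c_k$ and leaves $\xi_k$ unchanged, so we take $\Theta_0=0$. Substituting the definitions gives

$$
\delta_k=\xi_k+x_k-\alpha x_{k+1}+e_k,\qquad e_k=-\alpha\epsilon\,\phi_{k+1}^\top\varphi_k\,\delta_k.\tag{11}
$$

Write $\bar e_k=E[e_k\mid\mathcal F_k]$, and let

$$
H=\frac1{1-\alpha},\qquad H_\lambda=\frac1{1-\alpha\lambda},\qquad a=\alpha q^{-1/2}.
$$

We assume $T\ge H$, which gives $a\le\alpha(1+\frac1{2T})\le(1+\alpha)/2$. Note also that $|\varphi_k|\le H_\lambda$. The next lemma, proved in Appendix D, supplies the finiteness required in Assumption 3.

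**Lemma 4.** If $\epsilon\le1/(100HH_\lambda^3)$, then $\|\Theta\|$ and $\|\delta\|$ are finite for every $T$.

### 3.1 TD(0)

Here $B=I-\alpha\Gamma$. On functions, $\|f\|_B^2=(1-\alpha)\|f\|^2+\alpha\mathcal E(f)$, which is the Dirichlet norm used by Ollivier (2018) and Liu and Olshevsky (2021). Let $\epsilon\le1/(3200H)$. We check the remaining assumptions with $L=4\sqrt H$ and $\nu=\sigma/\sqrt H$.

- **Assumption 2:** We have $\mu=1-a\ge1/(2H)$ and $M=a\le L\sqrt\mu$.

- **Assumption 3:** By (11), the drift identity holds with $r=\bar e$ and $\psi=0$. Since $\alpha\|Sx\|\le\|x\|$, expanding the square gives $\|x-\alpha Sx\|^2\le2\|x\|_B^2$. Thus $\|\delta\|\le\sigma+\sqrt2\|x\|_B+\epsilon\|\delta\|$, and so $\|\delta\|\le2(\sigma+\|x\|_B)$. Using $\|\Delta\|\le\|\delta\|$, $\|r\|\le\epsilon\|\delta\|$ and $\epsilon\le\mu$,
$$
\|\Delta\|+\|r\|/\sqrt{\epsilon\mu}\le2\|\delta\|\le L(\nu+\|x\|_B).
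$$

Since $\eta\le1/10$, Theorem 1 and (2) give the following. Below, $C$ denotes a numerical constant.

**Corollary 1.** For TD(0) on any stationary chain, with $\epsilon\le1/(3200H)$ and $T\ge H$,

$$
\big|\sqrt{R(V)}-\sqrt{J^*}\big|\le29\sqrt\epsilon\,\big(\sigma+3\sqrt{HJ^*}\big),\qquad\|x\|^2\le CH(J^*+\epsilon\sigma^2).
$$

We give two applications, both proved in Appendix E. The first shows that a fixed number of uninformative features can suffice on an arbitrarily large state space.

**Corollary 2.** Suppose that the chain is finite, $I-\Gamma$ has sector constant $s$, and $|V|\le1$. Give each state an independent, uniformly random coordinate vector of $\mathbb R^d$ as its feature. Let $p_d$ be the expected number of distinct states among $Z_0,\dots,Z_{d-1}$, divided by $d$. For $\epsilon\le1/(3200H)$ and $T\ge\max(H,d)$, TD(0) satisfies

$$
E_\phi\|x\|^2\le CH\big((1+s^2)p_d/\epsilon+\epsilon\sigma^2\big).
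$$

For instance, simple random walk on $\mathbb Z^2$ visits $O(d/\log d)$ sites in $d$ steps on average (Dvoretzky and Erdős, 1951), and its projection to a torus visits no more. For fixed $\alpha$ and $\sigma$, a suitable step-size therefore gives mean-square error $O((\log d)^{-1/2})$ on a two-dimensional torus of any size, for any value function bounded by $1$.

The second application shows that the rate obtained from the energy is optimal, including its dependence on $H$.

**Corollary 3.** Let $0<\sqrt{\mathcal E_0}\le\sigma/(3200H)$. Consider all problems with a reversible chain, $E[\xi_k^2]\le\sigma^2$, and $V=\phi^\top n$ for some function $n$ with $\mathcal E(n)\le\mathcal E_0$. On each of them, TD(0) with $\epsilon=\sqrt{\mathcal E_0}/\sigma$ satisfies

$$
\limsup_{T\to\infty}\|x\|^2\le CH\sigma\sqrt{\mathcal E_0}.
$$

On one of them, every predictor of $V(Z_k)$ based on $\phi_0,c_0,\dots,c_{k-1},\phi_k$ has mean-square error at least $\frac12H\sigma\sqrt{\mathcal E_0}$, for every $k$.

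### 3.2 TD($\lambda$)

Now $B=(I-\alpha\lambda\Gamma)^{-1}(I-\alpha\Gamma)$, so that $w_j=\alpha(1-\lambda)(\alpha\lambda)^{j-1}$. The TD fixed point is characterized by $E_\pi[\phi\,B(V-\phi^\top\theta^*)]=0$ (Tsitsiklis and Van Roy, 1997). Take

$$
L=48\sqrt{HH_\lambda^3},\qquad\nu=\sigma,\qquad\epsilon\le1/(200L^2).
$$

Put $\ell=1/(1-a\lambda)$. Then $H_\lambda\le\ell\le2H_\lambda$, and $(I-\alpha\lambda\Gamma)^{-1}$ has norm at most $\ell$.

- **Assumption 2:** Summing the two series gives $\mu=(1-a)\ell\in[\ell/(2H),1]$ and $M=a(1-\lambda)\ell^2\le\ell$. Moreover,
$$
12\ell^2/\sqrt\mu\le12\sqrt{2H\ell^3}\le L,\tag{12}
$$
so $M\le L\sqrt\mu$.

- **Assumption 3:** Let $\bar\delta_k=E[\delta_k\mid\mathcal F_k]$, and define
$$
g=(I-\alpha\lambda\Gamma)^{-1}\bar\delta,\qquad r=(I-\alpha\lambda\Gamma)^{-1}\bar e,\qquad\psi_k=\alpha\lambda\varphi_{k-1}g_k .
$$
Then $\psi_0=0$, and $g=Bx+r$ by (11). The drift identity follows from
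$$
E[\Delta_k\mid\mathcal F_k]=\varphi_k(g-\alpha\lambda\Gamma g)_k=\phi_kg_k+(\psi-\Gamma\psi)_k .
$$
By (11), $\|\delta\|\le\sigma+2\|x\|+\epsilon\ell\|\delta\|$. Since $\epsilon\ell\le1/2$, this gives $\|\delta\|\le4\mu^{-1/2}(\sigma+\|x\|_B)$. We also have
$$
\|\Delta\|\le\ell\|\delta\|,\qquad\|S\psi\|\le a\lambda\ell\|g\|\le\ell^2\|\delta\|,\qquad\|r\|\le\epsilon\ell^2\|\delta\|.
$$
As $\epsilon\le\mu$, the sum in Assumption 3 is at most $3\ell^2\|\delta\|$. By (12), this is at most $L(\sigma+\|x\|_B)$.

The operator $B$ also inherits the sector constant of $A=I-\Gamma$, for every $\lambda\in[0,1]$. To see this, put $\beta=\alpha\lambda$ and write

$$
B=\frac{1-\alpha}{1-\beta}I+\frac{\alpha-\beta}{1-\beta}A(I-\beta\Gamma)^{-1}.
$$

For functions $f_i=(I-\beta\Gamma)h_i$, we have

$$
\langle f_1,A(I-\beta\Gamma)^{-1}f_2\rangle=(1-\beta)\langle h_1,Ah_2\rangle+\beta\langle Ah_1,Ah_2\rangle .
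$$

Adding a symmetric nonnegative form preserves the sector inequality, which proves the claim. We have shown the following.

**Corollary 4.** Let $L=48\sqrt{HH_\lambda^3}$, $\nu=\sigma$, $\epsilon\le1/(200L^2)$ and $T\ge H$. Then Theorems 1 and 2 apply to TD($\lambda$), with $s$ a sector constant of $I-\Gamma$. Theorem 3 applies if the chain is reversible or $\lambda=1$.

**Remark 4.** Starting at $\theta^*$ in Section 2.3 is only a convenience. The difference between the runs started at $\theta_0$ and at $\theta^*$ is itself a run with zero rewards. By Theorems 1 and 2(a), the $\|\cdot\|_B$ distance between their predictions is at most $2.5|\theta_0-\theta^*|/\sqrt{\epsilon T}$.

## 4. Conclusions

We have characterized the prediction error of constant step-size TD($\lambda$) along its own trajectory, with a remainder that is uniform over Markov chains and feature maps. The step-size sets the effective function class as well as the noise level. On reversible chains, the fluctuation caused by slow mixing reduces the approximation error and can remove nearly all of it.

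The leading constant is exact in the norm $\|\cdot\|_B$. For $\lambda<1$, the plain mean-square error is determined only up to the factors in (2). We do not determine the sign of the mixing-time term for irreversible chains with $\lambda<1$. The gain also requires that learning continue: for weights that are frozen and used elsewhere, the distance to $\theta^*$ remains the relevant quantity.

## Appendix A. Proofs of Lemmas 1–3

**Lemma 1.** Since $\Theta$ is adapted and $\Theta_0=0$, identity (1) gives

$$
D(\Theta,W)=\tfrac1\epsilon\langle S\Theta-\Theta,SW\rangle=\langle\Delta,W\rangle+\langle\Delta,\nabla W\rangle .
$$

Since $W$ is adapted and $\psi_0=0$, Assumption 3 and (1) give

$$
\langle\Delta,W\rangle=\langle Bx+r,\phi^\top W\rangle+\langle S\psi,qSW-W\rangle .
$$

By (3), $\|\nabla W\|^2\le2\epsilon\|W\|_D^2$. Writing $qSW-W=q\nabla W-(1-q)W$ and using convexity,

$$
\|qSW-W\|^2\le q\|\nabla W\|^2+(1-q)\|W\|^2\le2\epsilon\|W\|_D^2 .
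$$

The quantity to be bounded is therefore at most

$$
\sqrt{2\epsilon}\,(\|\Delta\|+\|S\psi\|)\|W\|_D+\mu^{-1/2}\|r\|\,\|\phi^\top W\|_B .
$$

Assumption 3 completes the proof. ∎

**Lemma 2.** The sequence $\tilde\Theta$ is orthogonal to all vector functions, so $\tilde u$ is orthogonal to all scalar functions. The two identities follow because $\Gamma$ maps functions to functions. For $j\ge1$, conditioning on $\mathcal F_k$ gives

$$
\langle f,\Gamma^j\tilde u\rangle=\langle f\,S^j\phi,\,S^j\tilde\Theta-\tilde\Theta\rangle+\langle f\,\Gamma^j\phi,\tilde\Theta\rangle .
$$

The last term is zero, since $f\,\Gamma^j\phi$ is a function. Also,

$$
\|S^j\tilde\Theta-\tilde\Theta\|\le\sum_{i<j}\|S^i\nabla\tilde\Theta\|\le jq^{-j/2}\|\nabla\tilde\Theta\|.
$$

Summing with weights $w_j$ yields $|\langle f,B\tilde u\rangle|\le M\|f\|\,\|\nabla\tilde\Theta\|$. Now apply (2), (3) and $M\le L\sqrt\mu$. ∎

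**Lemma 3.** Let $t$ be the number of states. Every state can be reached from every other in fewer than $t$ steps. Hence there is $\omega>0$ such that $\sum_{i<t}E[\phi_i\phi_i^\top\mid Z_0=z]\succeq\omega I$ for all $z$. Conditioning on $\mathcal F_k$ gives

$$
\omega\|\Theta\|^2\le\sum_{i<t}\|(S^i\phi)^\top\Theta\|^2 .
$$

We have $(S^i\phi)^\top\Theta=S^iu-(S^i\phi)^\top(S^i\Theta-\Theta)$. Since $q\ge1/2$, this sequence has norm at most $2^{t/2}(\|u\|+t\epsilon\|\Delta\|)$. ∎

## Appendix B. Proof of Theorem 2

Testing (4) with $n-m$ shows that, for every function $n$,

$$
J^*=\langle B(V-\phi^\top m),V-\phi^\top n\rangle+D(m,n).\tag{13}
$$

**(a)** For a constant $n=\theta$, we have $D(m,\theta)=\langle m,\theta\rangle/(\epsilon T)\le\|m\|_D|\theta|/\sqrt{\epsilon T}$. By (2) and the Cauchy–Schwarz inequality,

$$
J^*\le\sqrt{J^*}\,\Big(2\|V-\phi^\top\theta\|^2+\frac{|\theta|^2}{\epsilon T}\Big)^{1/2}.
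$$

**(b)** The lower bound is immediate. For the upper bound we use the argument of Céa's lemma. On pairs of functions, consider the form

$$
\big((f,n),(f',n')\big)\mapsto\langle Bf,f'\rangle+D(n,n').
$$

Its symmetric part is an inner product, in which the pair $(V-\phi^\top n,n)$ has squared norm $J_V(n)$. In this inner product the form is represented by $I+N$, where $N$ is skew-adjoint. The sector conditions, applied to each coordinate, give $\|N\|\le s$. Skew-adjointness then gives $\|I+N\|\le\sqrt{1+s^2}$. So (13) implies $J^*\le\sqrt{(1+s^2)J^*J_V(n)}$.

**(c)** Let $U$ be the minimizer inside the expectation. It is square integrable, by comparison with $\theta=0$. Let $\iota$ be an independent uniform index in $\{0,\dots,h-1\}$, and set $n(z)=E[U\mid Z_\iota=z]$. By Jensen's inequality,

$$
\|V-\phi^\top n\|^2\le\frac1h\sum_{k<h}E\big(V(Z_k)-\phi_k^\top U\big)^2,\qquad\|n\|^2\le E|U|^2 .
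$$

In view of (2) and $h\le T$, it suffices to prove $\mathcal E(n)\le8E|U|^2/h$.

We use the forward–backward martingale decomposition of Lyons and Zheng (1988). Extend the stationary chain to time $-1$, write $n_k=n(Z_k)$, and let $Y=\sum_{k<h}\big((2I-\Gamma-\Gamma^*)n\big)(Z_k)$. Then

$$
Y=\sum_{k<h}\big(n_{k+1}-\Gamma n(Z_k)\big)+\sum_{k<h}\big(n_{k-1}-\Gamma^*n(Z_k)\big)+(n_0-n_{-1})-(n_h-n_{h-1}).
$$

The first sum consists of martingale differences, and the second of reverse martingale differences. Each difference, and each of the two boundary terms, has second moment at most $2\mathcal E(n)$. Thus

$$
(E|Y|^2)^{1/2}\le(2\sqrt h+2)\sqrt{2\mathcal E(n)}\le4\sqrt{2h\mathcal E(n)}.
$$

By the definition of $n$,

$$
2\mathcal E(n)=\langle n,(2I-\Gamma-\Gamma^*)n\rangle=\frac1hE[U^\top Y]\le4\sqrt{2\mathcal E(n)E|U|^2/h}.
$$

Rearranging gives the required bound. ∎

## Appendix C. Proof of Theorem 3

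Equation (4) with $n=m$ gives $G=\langle BV,\phi^\top m\rangle$. Equation (13) with $n=0$ and self-adjointness then give $J^*=\|V\|_B^2-G$. In particular, $\rho\le\zeta$ by (9), in the notation of the proof of Theorem 1. That theorem gives $|\sqrt{R(0)}-\sqrt G|\le5\zeta/2$, which implies the first inequality.

For the second, note that $\langle V,B\phi^\top\bar m\rangle=\langle BV,\phi^\top\bar m\rangle=\langle BV,u\rangle$. Expanding $\|V-u\|_B^2$ therefore yields

$$
Q_V^2-\|V\|_B^2+G=2\big(Q_0^2-\langle BV,u\rangle\big)+(G-Q_0^2)-\langle V,B\tilde u\rangle .
$$

By (7), $|Q_0-\sqrt G|\le2\zeta$. We bound the three terms in turn.

- Lemma 1 with $W=\Theta$ gives $|Q_0^2-\langle BV,u\rangle|\le\zeta Q_0\le\zeta(\sqrt G+2\zeta)$.
- We have $|G-Q_0^2|\le4\zeta(\sqrt G+\zeta)$.
- By (5), $\|\tilde\Theta\|_D\le Q_0+\|\bar m\|_D\le2\sqrt G+3\zeta$. Since $\eta\|V\|_B\le\zeta/6$, Lemma 2 gives $|\langle V,B\tilde u\rangle|\le\zeta(2\sqrt G+3\zeta)/6$.

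Together with (8), these contribute at most $\frac{19}3\zeta\sqrt G+\frac{35}4\zeta^2$, which proves the second inequality.

For a reversible chain, the forms in (4) are symmetric on functions, so

$$
G=\max_n\big\{2\langle b,n\rangle-\|n\|_*^2\big\}.
$$

The inequalities $\langle b,n\rangle\le\sqrt{\Sigma\,\mathcal E(n)}$ and $\|n\|_*^2\ge\mathcal E(n)/\epsilon$ give $G\le\epsilon\Sigma$. For the lower bound, take the mean-zero function $n=t(I-\Gamma)^{-1}b$. Then $\langle b,n\rangle=t\Sigma$, $\mathcal E(n)=t^2\Sigma$ and $\|n\|^2\le\tau t^2\Sigma$. By (2),

$$
\|n\|_*^2\le\frac{t^2\Sigma}\epsilon\Big(1+2\epsilon\tau+\frac\tau T\Big).
$$

Optimizing over $t$ finishes the proof. ∎

## Appendix D. Proof of Lemma 4

Let $\beta=\alpha\lambda$, $\kappa=\epsilon H_\lambda^2$ and $y_k=\varphi_k^\top\Theta_k$, with $y_{-1}=\delta_{-1}=0$. Substituting $\phi_k=\varphi_k-\beta\varphi_{k-1}$ in the definition of $\delta_k$ gives

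$$
\delta_k=c_k+\alpha y_{k+1}-(1+\alpha\beta)y_k+\beta y_{k-1}+v_k,\qquad|v_k|\le\kappa(|\delta_k|+|\delta_{k-1}|).
$$

Fix $t\ge1$. Let $\mathsf c$, $\mathsf d$ and $\mathsf y$ be the Euclidean norms of $(c_k)_{k<t}$, $(\delta_k)_{k<t}$ and $(y_k)_{k\le t}$. Then $\mathsf d\le\mathsf c+4\mathsf y+2\kappa\mathsf d$, so $\mathsf d\le2\mathsf c+8\mathsf y$. Also,

$$
\sum_{k<t}\delta_ky_k\le\mathsf c\mathsf y+2\kappa\mathsf d\mathsf y-(1-\alpha)(1-\beta)\mathsf y^2+2y_t^2 .
$$

Summing the increments of $|\Theta_k|^2$ gives $|\Theta_t|^2\le2\epsilon\sum_{k<t}\delta_ky_k+\epsilon\kappa\mathsf d^2$. Since $y_t^2\le H_\lambda^2|\Theta_t|^2$,

$$
(1-4\kappa)|\Theta_t|^2\le2\epsilon\Big(\mathsf c\mathsf y+2\kappa\mathsf d\mathsf y+\frac\kappa2\mathsf d^2-\frac{\mathsf y^2}{HH_\lambda}\Big).
$$

After inserting the bound on $\mathsf d$, the bracket is a quadratic form in $(\mathsf c,\mathsf y)$. Its $\mathsf y^2$ coefficient is $48\kappa-1/(HH_\lambda)<0$, so it is at most a constant times $\mathsf c^2$. As $E[c_k^2]\le(\sigma+2\|V\|)^2$, we obtain $E|\Theta_t|^2=O(t)$, and hence $E[\delta_t^2]=O(t)$. Both are summable against $q^t$. ∎

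## Appendix E. Proofs of Corollaries 2 and 3

**Corollary 2.** We apply Theorem 2(c) with $h=d$. Condition on a path that visits $N$ distinct states. Set $\theta_i=V(z)$ if $z$ is the only visited state assigned to coordinate $i$, and $\theta_i=0$ otherwise. Then $|\theta|^2\le N$.

The squared error at a visited state is zero unless that state shares its coordinate with another visited state. This has probability at most $N/d$, and the squared error is then at most $1$. Therefore

$$
E_\phi\min_nJ_V(n)\le2p_d+9p_d/\epsilon .
$$

The operator $B=(1-\alpha)I+\alpha(I-\Gamma)$ has sector constant $s$, so Theorem 2(b) and Corollary 1 give the result. ∎

**Corollary 3.** Theorem 2(b) gives $J^*\le\mathcal E_0/\epsilon+\|n\|^2/(\epsilon T)$. The upper bound then follows from Corollary 1.

For the lower bound, we use a stationary version of the signal-plus-noise model of Muth (1960). Let $0<\gamma<1$, $\phi\equiv1$, and

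$$
Z_{k+1}=\gamma Z_k+W_k,\qquad c_k=(1-\alpha\gamma)Z_k+W_k',
$$

where $W_k\sim N(0,\mathcal E_0)$ and $W'_k\sim N(0,\sigma^2/2)$ are independent. This chain is reversible and $V(z)=z$. Moreover, $\mathcal E(V)=\mathcal E_0/(1+\gamma)$ and $E[\xi_k^2]=\sigma^2/2+\alpha^2\mathcal E_0\le\sigma^2$. So the problem belongs to the class.

The least possible mean-square error $p_k$ obeys the Kalman recursion

$$
p_{k+1}=\frac{\gamma^2p_kv}{p_k+v}+\mathcal E_0,\qquad p_0=\frac{\mathcal E_0}{1-\gamma^2},\qquad v=\frac{\sigma^2}{2(1-\alpha\gamma)^2}.
$$

Let $p=\frac12H\sigma\sqrt{\mathcal E_0}$. At $\gamma=1$, the recursion maps $p$ to at least $p-p^2/v+\mathcal E_0=p+\mathcal E_0/2$. For $\gamma$ close enough to $1$, it therefore maps $p$ above $p$, and also $p_0\ge p$. The map is increasing, so $p_k\ge p$ for all $k$. ∎

## Appendix F. Example Showing the Gain and the Role of Reversibility

Consider a cycle with an odd number $N\ge3$ of states. The chain moves forward with probability $p$ and backward otherwise. Identify $\mathbb R^2$ with $\mathbb C$, and let $\phi(z)=e^{i\omega z}$ with $\omega=2\pi/N$. All rewards equal $1-\alpha$, so $V\equiv1$ and $\sigma=0$.

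Every function $\phi^\top\theta$ has mean zero. Hence every fixed weight vector has mean-square error at least $1$, and $\theta^*=0$.

The operator $B$ multiplies constants by $\beta_0=(1-\alpha)/(1-\alpha\lambda)$. Substituting $m(z)=ye^{i\omega z}$, with $y\in\mathbb C$, reduces (4) to

$$
\Lambda y=\epsilon\beta_0(1-\operatorname{Re}y),\qquad\Lambda=1+\tfrac1T-pe^{-i\omega}-(1-p)e^{i\omega}.
$$

By (13) with $n=0$,

$$
J^*=\beta_0(1-\operatorname{Re}y)=\frac{\beta_0}{1+\epsilon\beta_0\operatorname{Re}(1/\Lambda)}.
$$

Since $\sigma=0$, Corollary 4 gives $R(V)=(1+O(\sqrt\epsilon))J^*$, uniformly in $N$, $p$ and $T\ge H$. Put $\tau=1/(1-\cos\omega)$ and let $T\to\infty$. The start-up term vanishes by Remark 2.

If $p=1/2$, the chain is reversible with relaxation time $\tau$, and $J^*\to\beta_0/(1+\epsilon\beta_0\tau)$. For $\lambda=1$, this is the formula quoted in the introduction. For every $\lambda$, the error tends to zero as the mixing slows down.

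If $p=1$, then $\operatorname{Re}(1/\Lambda)\to1/2$ and $J^*\to\beta_0/(1+\epsilon\beta_0/2)$, so essentially nothing is gained. Yet $\min_nJ_V(n)\le J_V(\phi)\to1/(\epsilon\tau)$. Diagonalizing $\Gamma$ in the Fourier basis gives $s=\cot(\pi/N)$, that is, $1+s^2=2\tau$. At fixed $\epsilon$, the ratio $J^*/\min_nJ_V(n)$ therefore grows in proportion to $1+s^2$, matching Theorem 2(b).
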